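# A SHORT PROOF OF THE PROXIMAL FORMULA IN NONCONVEX SPARSITY-BASED FEATURE SELECTION

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we revisit the two theorems behind the feature selection method of An, Dong and Qin: a formula for the proximal mapping of the difference of the $\ell_{2,1}$- and $\ell_{K,21}$-norms, and an exact penalty theorem. We obtain the proximal formula directly from the triangle inequality and $2ad\le a^2+d^2$. No optimality condition, existence theorem, soft-thresholding lemma or monotonicity of a value function is needed. The published formula lacks a positive part. We prove the corrected formula for all inputs and determine exactly when the published one holds. We also prove the exact penalty theorem with one inequality, by adapting a known deletion argument.

**Keywords.** Feature selection; Trimmed lasso; Proximal operator; Exact penalty.

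## 1. INTRODUCTION

In multiclass linear models, each feature corresponds to a row of a coefficient matrix, so selecting features amounts to making most rows zero. Nie et al. [1] encourage this by $\ell_{2,1}$-regularization, while Cai et al. [2] prescribe the number of nonzero rows. An, Dong and Qin [3] combine the two models. Apart from a smoothing result taken from earlier work, their method rests on two theorems. The first, [3, Theorem 3.1], replaces the cardinality constraint by a continuous penalty. The second, [3, Theorem 5.1], computes the proximal mapping of this penalty. We regard the second as the main theorem, since it has the longer proof and drives the algorithm, but we prove both.

The penalty is the group version of the *trimmed lasso*. Its exactness has been studied for many losses; see [4, 5, 6, 7, 8]. For vectors, its proximal mapping was found by Lu and Li [9]; see also [6, Proposition 6]. The closest work to ours is that of Yagishita and Gotoh [10, Section 4.2], who treat the group case.

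Two routes to the proximal formula should be distinguished. The one in [3] uses an existence theorem, a proposition on zero rows, a subdifferential formula and an optimality condition for differences of convex functions. The one in [9, 10] is the simplest that we know of. It fixes the set of penalized rows and solves a subproblem for each row, here by block soft-thresholding. It then selects the best set, using the fact that the optimal value of the subproblem, here the Huber function, increases with the norm of the row.

**Paper's Contributions:**

- We prove the proximal formula without solving the row subproblem or studying its optimal value. One scalar inequality compares the candidate with an arbitrary matrix. The formula itself is known [10]; our contribution is the proof.
- We show that [3, Theorem 5.1] is false as printed, and we identify all inputs for which it is true.
- We shorten the proof of [3, Theorem 3.1] and weaken its hypothesis. This argument is the row version of the one-coordinate deletion used in [4, 6], and we do not claim that it is simpler than theirs.

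**Notation:** The $i$th row of $W\in\mathbb R^{n\times c}$, viewed as a column vector, is $w^i$. We write
$$\|W\|_F^2=\sum_{i=1}^n\|w^i\|_2^2,\qquad \|W\|_{2,1}=\sum_{i=1}^n\|w^i\|_2 .$$
The number of nonzero rows is $\|W\|_{2,0}$, and the sum of the $K$ largest row norms is $\|W\|_{K,21}$. Finally, $\|X\|_\infty=\max_{t,i}|x_{ti}|$ and $(z)_+=\max\{z,0\}$.

**Paper's organization:** Section 2 states the problems. Section 3 treats the exact penalty theorem. Section 4, which is independent of Section 3, treats the proximal mapping. Section 5 concludes.

## 2. PROBLEM FORMULATIONS

Fix $X=[x_1,\ldots,x_m]\in\mathbb R^{n\times m}$, $Y=[y_1,\ldots,y_m]^\top\in\mathbb R^{m\times c}$, $\gamma>0$ and an integer $1\le K\le n$. Put $q:=n-K$ and
$$\mathscr G(W):=\|X^\top W-Y\|_{2,1}+\gamma\|W\|_{2,1},\qquad \mathscr H_K(W):=\|W\|_{2,1}-\|W\|_{K,21}.$$
The model of [3] is
$$\min_W\ \mathscr G(W)\quad\text{subject to}\quad\|W\|_{2,0}\le K, \tag{2.1}$$
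and its penalized form, with parameter $\rho$, is
$$\min_W\ \mathscr F(W):=\mathscr G(W)+\rho\,\mathscr H_K(W). \tag{2.2}$$

**Definition 2.1.** A *tail* of $W$ is a set $T$ of $q$ row indices such that $\|w^i\|_2\le\|w^k\|_2$ whenever $i\in T$ and $k\notin T$.

In the notation of [3], the tails are the sets $\{i\mid v_i=0\}$ with $v\in I(W)$. By definition, $\mathscr H_K(W)$ is the sum of the $q$ smallest row norms. Thus, for every set $S$ of $q$ row indices,
$$\mathscr H_K(W)\le\sum_{i\in S}\|w^i\|_2,\quad\text{with equality if $S$ is a tail of $W$.} \tag{2.3}$$

## 3. EXACT PENALTY VIA DELETION OF ONE ROW

The following statement contains [3, Theorem 3.1].

**Theorem 3.1.** *Suppose that*
$$\rho>\max_{1\le t\le n}\sum_{i=1}^m|x_{ti}|-\gamma,$$
*as is the case when $\rho>m\|X\|_\infty-\gamma$. Then every solution of (2.2) solves (2.1).*

*Proof.* Let $W$ solve (2.2), let $T$ be a tail of $W$, and let $t\in T$. Form $W'$ by replacing $w^t$ with zero. This leaves $\|W\|_{K,21}$ unchanged, lowers $\|W\|_{2,1}$ by $\|w^t\|_2$, and subtracts $x_{ti}w^t$ from the residual $W^\top x_i-y_i$. By the triangle inequality,
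$$0\le\mathscr F(W')-\mathscr F(W)\le\Big(\sum_{i=1}^m|x_{ti}|-\gamma-\rho\Big)\|w^t\|_2 .$$
The factor in parentheses is negative, so $w^t=0$. This holds for all $n-K$ indices in $T$, so $W$ is feasible for (2.1). Since $\mathscr F=\mathscr G$ on the feasible set, $W$ solves (2.1). □

**Remark 3.1.** For vectors, the deletion of a single coordinate underlies [4, Theorem 3] and [6, Proposition 2]. A threshold from which the regularization weight is subtracted also appears, for $c=1$, in [8, Lemma 6].

## 4. THE PROXIMAL MAPPING VIA A DIRECT COMPARISON

For $U\in\mathbb R^{n\times c}$ and $\alpha\ge0$, the set $\mathbf{prox}_{\alpha\mathscr H_K}(U)$ consists of the global minimizers of
$$\Phi(W):=\tfrac12\|W-U\|_F^2+\alpha\,\mathscr H_K(W).$$

**Theorem 4.1.** *Let $T$ be any tail of $U$, and define $\widetilde W$ by*
$$\widetilde w^i:=\begin{cases}u^i,&\text{if } i\notin T\text{ or }u^i=0,\\[2pt] \Big(1-\dfrac{\alpha}{\|u^i\|_2}\Big)_+u^i,&\text{if } i\in T\text{ and }u^i\ne0.\end{cases} \tag{4.1}$$
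*Then $\widetilde W\in\mathbf{prox}_{\alpha\mathscr H_K}(U)$.*

*Proof.* Put $r_j:=\|u^j\|_2$ and $a_j:=\min\{\alpha,r_j\}$, with the rows numbered so that $r_1\le\cdots\le r_n$ and $T=\{1,\ldots,q\}$. For $j\le q$, we have $\|\widetilde w^j-u^j\|_2=a_j$ and $\|\widetilde w^j\|_2=r_j-a_j$. The latter is zero unless $a_j=\alpha$, so (2.3) gives
$$\Phi(\widetilde W)\le\sum_{j=1}^q\big(\tfrac12a_j^2+a_j(r_j-a_j)\big)=\sum_{j=1}^q\big(a_jr_j-\tfrac12a_j^2\big). \tag{4.2}$$

Now take any $W$, list a tail of $W$ as $s_1<\cdots<s_q$, and put $d_j:=\|w^{s_j}-u^{s_j}\|_2$ and $b_j:=\|w^{s_j}\|_2$. Since $j\le s_j$, we have $r_j\le r_{s_j}\le d_j+b_j$. Using $0\le a_j\le\alpha$ and $2a_jd_j\le a_j^2+d_j^2$, we get
$$a_jr_j-\tfrac12a_j^2\ \le\ a_jd_j-\tfrac12a_j^2+a_jb_j\ \le\ \tfrac12d_j^2+\alpha b_j. \tag{4.3}$$
As $\sum_j d_j^2\le\|W-U\|_F^2$ and $\sum_j b_j=\mathscr H_K(W)$, summing (4.3) yields $\Phi(\widetilde W)\le\Phi(W)$. □

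**Remark 4.1.** Like the proofs in [9, 10], this one uses (2.3) and the ordering of the row norms. The inequality $ad-\frac12a^2\le\frac12d^2$ is the classical Young inequality, which also gives the standard dual representation of the Huber function. The saving comes from applying the multiplier $a_j$ of row $j$ to the possibly different row $s_j$. As a result, (4.3) handles at once the choice of the penalized rows and the choice of their values. Block soft-thresholding, which is an input to the earlier route, becomes a special case: the proof also works for $K=0$, and $n=1$ then gives the proximal mapping of $\alpha\|\cdot\|_2$.

The equality case of the same argument describes the whole proximal set.

**Corollary 4.1.** *Every element of $\mathbf{prox}_{\alpha\mathscr H_K}(U)$ is given by (4.1) for some tail of $U$.*

*Proof.* For $\alpha=0$, the only element is $U$ and the claim is clear. Let $\alpha>0$ and let $W$ be a minimizer. Keep the notation above and put $S:=\{s_1,\ldots,s_q\}$. Every inequality in the chain from $\Phi(\widetilde W)$ to $\Phi(W)$ is now an equality. Hence $w^i=u^i$ for $i\notin S$, and for $j\le q$,
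$$d_j=a_j,\qquad(\alpha-a_j)b_j=0,\qquad a_j(d_j+b_j-r_j)=0.$$
If $a_j=0$, then $r_j=d_j=b_j=0$, so $w^{s_j}=u^{s_j}=0$. If $a_j>0$, then $r_j=r_{s_j}=d_j+b_j$. Equality in the Euclidean triangle inequality then places $w^{s_j}$ on the segment $[0,u^{s_j}]$, at distance $a_j=\min\{\alpha,r_{s_j}\}$ from $u^{s_j}$. In both cases $r_{s_j}=r_j$. Thus $S$ is a tail of $U$, and $W$ is given by (4.1) with $T=S$. □

**Remark 4.2.** The formula printed in [3, Theorem 5.1] is (4.1) without the positive part. To see that the correction is necessary, take $n=2$, $c=K=1$, $\alpha=2$ and $U=(3,1)^\top$. The printed formula gives $(3,-1)^\top$, where $\Phi=4$, whereas (4.1) gives $(3,0)^\top$, where $\Phi=\frac12$. This example also contradicts [3, Proposition 5.2], according to which a proximal point has the same zero rows as $U$.

In general, *the printed formula gives a proximal point if and only if no $i\in T$ satisfies $0<\|u^i\|_2<\alpha$.* If there is no such $i$, it coincides with (4.1). If there is one, its $i$th row is a negative multiple of $u^i\ne0$, which Corollary 4.1 excludes. Theorem 4.1 therefore contains every true instance of [3, Theorem 5.1] and corrects all the others.

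## 5. CONCLUSIONS

We gave self-contained proofs of the exact penalty theorem and the corrected proximal formula of [3]. The first follows by deleting one row, in the manner of [4, 6]. The second follows by summing the scalar inequality (4.3), which covers zero rows and ties without separate arguments. Implementations of the algorithms in [3] should use (4.1), since the positive part is what sets small penalized rows to zero.
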